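# Message Passing Identifies Almost All Induced Subgraphs of Every Graph up to $o(N^2)$ Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks (MPNNs) are at most as expressive as colour refinement, and their limits on large random graphs cannot tell an Erdős–Rényi model from a balanced block model of the same density. We show that on the sampled graphs themselves this obstruction almost disappears. Take any graph and delete a vanishing fraction of its nodes at random, leaving $N$ nodes. With high probability, $O(\log N)$ rounds of message passing from the constant signal determine the remaining graph up to isomorphism and $\varepsilon N^2$ edges, for any fixed $\varepsilon>0$. This extends the theorem of Babai, Erdős and Selkow from $G(N,1/2)$ to all graphons, uniformly, with no regularity assumption and no randomness in the edges. Some error is unavoidable in this generality. It follows that MPNNs approximate every graph parameter that is stable under edge edits, on every exchangeable graph model. For parameters that are Lipschitz in the cut distance, the width, the number of deleted nodes and the number of training graphs can all be taken independent of $N$.

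## 1 Introduction

Graphs describe objects together with their pairwise relations. In many applications the observed graph is part of a larger one: a survey reaches some of the people in a social network, and a scanner records some of the points on a surface. The standard models for learning from such data are *message passing neural networks (MPNNs)*, whose layers have the form

$$
\mathbf f_i^{(s)}=\Psi^{(s)}\Big(\mathbf f_i^{(s-1)},\ \mathbf{AGG}\big\{\Phi^{(s)}(\mathbf f_i^{(s-1)},\mathbf f_j^{(s-1)})\big\}_{j\in\mathcal N(i)}\Big).
$$

Maskey, Levie, Lee and Kutyniok [MLLK22] studied classification problems in which each class is a random graph model. They showed that an MPNN on a sampled graph approaches a continuous MPNN on the model, and used this to analyze the gap between training and test error.

A small gap is useful only if some network also has small training error. On this point the continuous limit is discouraging. Started from a constant signal, it gives the same output on the graphon $W\equiv1/2$ and on the graphon of two disjoint cliques of equal size. For finite random graphs, on the other hand, Babai, Erdős and Selkow [BES80] proved that colour refinement, and hence message passing, identifies $G(N,1/2)$ with high probability.

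In this paper we ask which of these two pictures is typical. We prove that the second holds, up to $o(N^2)$ edges, for every graph obtained by sampling nodes.

### 1.1 Validity of the Proposed Model

We assume only that the observed graph is induced by a uniformly random set of nodes of a slightly larger *host graph*. The host is unknown and may be chosen by an adversary. The network sees a single sample, without node identifiers, random features or knowledge of the deleted nodes.

A sample of $N$ nodes from a graphon is a random induced subgraph of a sample of $2N$ nodes. The model therefore contains all graphons and all their mixtures, including graphons that vary with $N$. It also contains random subgraphs of geometric graphs, Paley graphs and other hosts whose edges are deterministic.

### 1.2 Related Work

MPNNs have the separation power of colour refinement [XHLJ19, MRF+19]. On graphons, they see exactly the fractional isomorphism class [GR22, BLH+23]. Generalization has been studied through graph limits in [MLLK22, Lev23, MKL25, AGL26]. Known ways to increase expressivity include node identifiers [KBV21], random features [ACGL21, GMW26], and combining many runs with different deleted nodes [PMFW21]. The view of a graph network as a power iteration started from the degrees appears in [CLB19].

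Verbitsky and Zhukovskii [VZ23] showed that walk counts of lengths one, two and three label $G(N,1/2)$ canonically. Anastos, Kwan and Moore [AKM24], improving on [GRS22], showed that colour refinement identifies any graph after about $N\log N$ random edge flips. These arguments use independent edges, as do the proofs that the eigenvalues of $G(N,1/2)$ are simple [TV17] and that no eigenvector is orthogonal to the constant vector [OT16]. Our proof uses the anti-concentration inequality of Meka, Nguyen and Vu [MNV16] and an argument of Kwan and Sauermann [KS20].

### 1.3 Main Contributions

**Theorem 1.1 (Informal version of Theorem 3.1).** *Let $H$ be any graph with at least $N+N^{0.67}$ nodes, and let $G$ be induced by $N$ random nodes of $H$. With high probability, every graph that MPNNs of depth $C(\varepsilon)\log N$ cannot distinguish from $G$ becomes isomorphic to $G$ after at most $\varepsilon N^2$ edge edits.*

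The difficulty is that deleting one node changes the degrees of a constant fraction of the others. Colour classes therefore cannot be fixed first and tested against fresh randomness afterwards. We work instead with walk counts, which are polynomials in the indicators of the surviving nodes.

The main step is a spectral result, Theorem 3.4. In every graph, deleting a *bounded* number of random nodes makes all large eigenvalues simple and visible from the constant signal. Long walks then recover the large-scale structure of the graph, and walks of lengths one and two resolve the remaining pseudorandom structure.

## 2 Preliminaries

A weighted graph on $N$ nodes is given by a symmetric matrix $A\in[0,1]^{N\times N}$. It is *simple* if its entries are $0$ or $1$ and its diagonal vanishes. We write $K=A/N$. Vectors carry the normalized inner product $\langle x,y\rangle=\frac1N\sum_i x_iy_i$. In a simple graph we set $\mathrm{dist}(i,j)=|\mathcal N(i)\triangle\mathcal N(j)|/N$.

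### 2.1 Message Passing Graph Neural Networks

**Definition 2.1.** An *MPNN* with $T$ layers consists of Lipschitz message functions $\Phi^{(s)}$, update functions $\Psi^{(s)}$ and a readout $\Upsilon$. Starting from $\mathbf f^{(0)}=\mathbf 1$, it computes

$$
\mathbf f_i^{(s)}=\Psi^{(s)}\Big(\mathbf f_i^{(s-1)},\frac1N\sum_jA_{ij}\Phi^{(s)}(\mathbf f_i^{(s-1)},\mathbf f_j^{(s-1)})\Big),\qquad
\Theta(G)=\Upsilon\Big(\frac1N\sum_i\mathbf f_i^{(T)}\Big).
$$

This is the normalized sum aggregation of [Lev23, MKL25]. Mean aggregation reproduces it when the normalized degree is supplied as an input feature.

The simplest MPNN computes the *walk features* $w^{(s)}=K^s\mathbf 1$. In a simple graph, $N^sw_i^{(s)}$ is the number of walks of length $s$ from $i$.

### 2.2 Random Graph Models

**Definition 2.2.** A random graph $G$ on $N$ nodes is a *$t$-subsample* if it is induced by a uniformly random set of $N$ nodes of a host graph $H$ with at least $N+t$ nodes. The host may itself be random.

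A *graphon* is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a probability space. To sample from it, draw independent points $X_1,\dots,X_N$ and use $W(X_i,X_j)$ as an edge probability or as an edge weight. Both samples are $t$-subsamples for every $t$.

### 2.3 Colour Refinement and Graph Distances

Colour refinement starts with a single colour. In each round, a node's new colour records its old colour and the multiset of its neighbours' colours. Two simple graphs are *$T$-equivalent* if their multisets of colours agree after $T$ rounds.

The *edit distance* $\delta_1(G,G')$ is the least fraction of the $N^2$ adjacency entries that differ under a bijection of the nodes. The *cut distance* $\delta_\square$ [Lov12] is much coarser. Two independent copies of $G(N,1/2)$ have cut distance $o(1)$ and edit distance $1/2-o(1)$.

### 2.4 Data Distribution for Graph Classification Tasks

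A triple $(H,N,\mathbf y)$ of a weighted host, a size and a label is drawn from an arbitrary distribution. The learner observes $(G,\mathbf y)$, where $G$ is induced by $N$ uniformly random nodes of $H$. We call the distribution *$t$-sampled* if, almost surely, $N\ge t$ and $H$ has at least $N+t$ nodes.

Predictions lie in $[0,1]$. The loss $\mathcal L$ takes values in $[0,1]$ and is $1$-Lipschitz in the prediction. We write $R_{\exp}(F)=\mathbb E\,\mathcal L(F(G),\mathbf y)$, and $R_{\rm emp}(F)$ for the average loss on $m$ independent observations.

## 3 Identification and Generalization with MPNNs

### 3.1 Identification

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ and $\alpha\in(2/3,1)$ there is a constant $C$ with the following property. Let $G$ be an $N^\alpha$-subsample on $N$ nodes of a simple host, and let $T=\lfloor C\log N\rfloor$. With probability at least $1-CN^{-1/C}$, both statements below hold.*

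1. *There is a set $Z$ of at most $\varepsilon N$ nodes such that all $i,j\notin Z$ with $\mathrm{dist}(i,j)>\varepsilon$ satisfy*
$$\max_{s\le T}\big|w_i^{(s)}-w_j^{(s)}\big|\ge N^{-C}.$$
2. *Every simple graph $G'$ that is $(T+1)$-equivalent to $G$ satisfies $\delta_1(G,G')\le12\varepsilon$. Every colour-preserving bijection achieves this bound.*

The proof is given in Appendix C. The constant does not depend on the host, and $G'$ is arbitrary.

**Corollary 3.2 (Universality in edit distance).** *Let $F$ be any function on simple graphs with $N$ nodes such that $|F(G)-F(G')|\le\delta_1(G,G')$. There is an MPNN $\Theta$ with $T+1$ layers such that every $G$ as in Theorem 3.1 satisfies*
$$\mathbb P\big(|\Theta(G)-F(G)|>12\varepsilon\big)\le CN^{-1/C}.$$

For example, $F$ may be the edit distance to any prescribed family of graphs. Such parameters need not be continuous in the cut distance, so they cannot in general be read off a graphon limit. The width in Corollary 3.2 depends on $N$.

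**Corollary 3.3 (Exact identification).** *Fix $\varepsilon_0>0$ and $\alpha\in(2/3,1)$. Suppose that all distinct nodes of the simple host have distance at least $\varepsilon_0$. With probability $1-o(1)$, uniformly in the host, $O(\log N)$ rounds of colour refinement give all nodes of an $N^\alpha$-subsample distinct colours.*

This gives a canonical labelling of, for instance, almost every induced subgraph of a Paley graph.

These results rest on the following theorem, proved in Appendix B.

**Theorem 3.4.** *For every $\tau\in(0,1)$ there is a constant $C$ with the following property. Let $1\le t\le N^{1/C}$ be an integer, and let $G$ be a weighted $t$-subsample on $N$ nodes. With probability at least $1-Ct^{-1/C}$, the eigenvalues of $K$ of modulus at least $\tau$ are simple and pairwise at least $N^{-C}$ apart, and their unit eigenvectors satisfy $|\langle\varphi,\mathbf 1\rangle|\ge N^{-C}$.*

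**Remark 3.5.** These results are consistent with convergence to a continuous MPNN. The separating differences can be polynomially small in $N$, so a fixed Lipschitz network loses them in the limit. They are still visible with $O(\log N)$ bits of precision.

**Discussion and Comparison to other Identification Results.** The conclusion of [AKM24] is exact, but it needs noise on the edges. Theorem 3.1 changes no edge between surviving nodes. It therefore applies within every hereditary graph class and to graphons with values in $\{0,1\}$, where exact identification can fail (Example 4.1).

*Table 1. What message passing from a constant signal determines.*

| | Input | Randomness used | What is determined |
|---|---|---|---|
| [BES80, VZ23] | $G(N,1/2)$ | independent edges | the graph |
| [AKM24] | any graph with flipped edges | independent edges | the graph |
| [GR22, BLH+23] | the graphon itself | none | its fractional isomorphism class |
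| Theorem 3.1 | a sample of any graph or graphon | choice of nodes | the graph, up to $\varepsilon N^2$ edges |

### 3.2 Generalization

**Theorem 3.6.** *For every $\varepsilon\in(0,1)$ there are a constant $C$, a finite set $\mathcal H$ of multilayer perceptrons, and MPNNs $\Theta_N$ without trainable parameters, of width at most $C$ and depth at most $C\log N$, with the following properties.*

1. *The output of $\Theta_N$ encodes a step graphon with at most $C$ steps. For $N\ge C$, every weighted $C$-subsample $G$ satisfies $\delta_\square(\Theta_N(G),G)\le\varepsilon$ with probability at least $1-\varepsilon$.*
2. *Let $\Theta$ apply $\Theta_N$ to graphs with $N$ nodes. For every $C$-sampled distribution, a minimizer $\hat h\in\mathcal H$ of $R_{\rm emp}(h\circ\Theta)$ satisfies*
$$\mathbb E\,R_{\exp}(\hat h\circ\Theta)\le\inf_F R_{\exp}(F)+\varepsilon+\sqrt{C/m}.$$
*The infimum runs over all $[0,1]$-valued functions of graphons that are $\varepsilon^{-1}$-Lipschitz in the cut distance.*

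The proof is given in Appendix D.

**Comparison to other generalization bounds in graph classification.** The bounds in [MLLK22, Lev23, MKL25] compare the training and test errors of a network. Theorem 3.6 also controls the approximation error, against predictors that need not be MPNNs. In particular, any two graphons at positive cut distance can be classified with arbitrarily small error on large samples, using a number of training graphs independent of $N$. This includes pairs on which all continuous MPNNs agree.

## 4 Examples

**Example 4.1 (An error of order $N^{5/3}$ is unavoidable).** Sample from the graphon of $\lceil10N^{1/3}\rceil$ disjoint cliques of equal measure. Each clique size has standard deviation less than $N^{1/3}/3$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$, at least $7N^{1/3}$ sizes lie within $N^{1/3}$ of their mean. For large $N$ this yields $2N^{1/3}$ disjoint pairs of cliques of equal size.

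Replace each such pair $K_a\cup K_a$ by $K_{a,a}$ minus a perfect matching. Both graphs are $(a-1)$-regular, so no colour changes. The maximum cut grows by $\Omega(N^{5/3})$, so the new graph is $\Omega(N^{5/3})$ edits away from the sample.

**Example 4.2 (Theorem 3.1(1) needs unboundedly many deletions).** Let the host have node set $\mathbb F_2^n$, with adjacency given by a nondegenerate alternating form. Delete $t\le n/3$ nodes, spanning a subspace $U$. By Witt's theorem, two nodes outside $U$ with the same products with $U$ are related by an automorphism fixing $U$ pointwise. Hence at most $2^{t+1}=o(N)$ colours occur, although all distances are $1/2-o(1)$.

## 5 Conclusion

We proved that node sampling alone makes message passing an almost complete isomorphism test on dense graphs. The results have three main limitations. The constants come from compactness and the regularity lemma and are not explicit. The conclusions are vacuous for graphs with $o(N^2)$ edges. Finally, we make no claim that gradient descent finds the networks we construct.

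It remains open whether a bounded number of rounds suffices in Theorem 3.1, and whether the error can be reduced to $N^{5/3+o(1)}$ edges.

# Appendix

## A Definitions and Notation

By conditioning, we take the host $H$ to be deterministic. It has $M$ nodes, and $B$ is the set of deleted nodes. A finite graph is a graphon on its node set with the uniform measure. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms, and $a_i$ for the $i$-th row of the adjacency matrix.

The integral operator $K$ of a graphon has Hilbert–Schmidt norm $\|K\|_{\rm HS}\le1$. It therefore has at most $\tau^{-2}$ eigenvalues of modulus at least $\tau$. It also maps $L^1$ to $L^\infty$ with norm at most $1$. The external results that we use are stated in Appendix E.

## B Spectral Analysis

We regard node deletion as a small change of the measure on the nodes. We build a holomorphic function of the measure that vanishes exactly when a large eigenvalue is multiple or has an eigenvector orthogonal to $\mathbf 1$. We show that this function is not identically zero, and then that random deletion avoids its zeros.

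### B.1 Preparation

Let $W$ be a graphon on $(\Omega,\mu)$, and let $\varrho,g\in(0,1)$. Call $W$ *admissible* if the circle $|z|=\varrho$ has distance at least $g$ from the spectrum of $K$. Eigenvalues outside the circle are called *outer*. Let $l$ be their number, counted with multiplicity.

For complex $h\in L^\infty$, define $K_hy=K((1+h)y)$ on $L^\infty$. On the circle, the identity $(z-K)^{-1}=z^{-1}(I+K(z-K)^{-1})$ gives

$$\|(z-K)^{-1}\|_{\infty\to\infty}\le\varrho^{-1}(1+g^{-1})=:\frac1{2\gamma}.$$

Also $\|K_h-K\|_{\infty\to\infty}\le\|h\|_1$. For $\|h\|_1<2\gamma$, the Neumann series thus lets us define

$$
\Pi_h=I-\frac1{2\pi\mathrm i}\oint_{|z|=\varrho}(z-K_h)^{-1}dz,\qquad
m_a(h)=\int(K_h^a\Pi_h\mathbf 1)(1+h)\,d\mu,
$$

$$\Delta(h)=\det\big(m_{a+b}(h)\big)_{0\le a,b<l}.$$

If $l=0$, set $\Delta=1$. The function $\Delta$ is holomorphic, and it is bounded on $\|h\|_1\le\gamma$ by a constant $C_*$ depending only on $\varrho$ and $g$. Write $D^q\Delta$ for its $q$-th derivative at $0$. Cauchy's estimates give

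$$|D^q\Delta[y_1,\dots,y_q]|\le C_*(q/\gamma)^q\prod_a\|y_a\|_1,\tag{1}$$

$$\Big|\Delta(h)-\sum_{a\le q}\frac{D^a\Delta[h,\dots,h]}{a!}\Big|\le2C_*\big(\|h\|_1/\gamma\big)^{q+1}\qquad\text{if }\|h\|_1\le\gamma/2.\tag{2}$$

**Lemma B.1.** *Let $h\ge-1$ be real with $\|h\|_1\le\gamma$, and let $\nu=(1+h)\mu$. The operator $K_\nu$ with kernel $W$ on $L^2(\nu)$ has exactly $l$ outer eigenvalues $\lambda_a$. If $\varphi_a$ are corresponding orthonormal eigenfunctions and $c_a=\int\varphi_a\,d\nu$, then*

$$\Delta(h)=\prod_ac_a^2\prod_{a<b}(\lambda_a-\lambda_b)^2.\tag{3}$$

*Proof.* The projections $\Pi_{sh}$ are continuous in $s\in[0,1]$, so they all have rank $l$. Let $J:L^\infty(\mu)\to L^2(\nu)$ be the natural map, and let $S:L^2(\nu)\to L^\infty(\mu)$ be integration against $W\,d\nu$. Then $K_h=SJ$ and $K_\nu=JS$. These operators have the same nonzero eigenvalues with the same algebraic multiplicities, and $JK_h=K_\nu J$. Hence $m_b(h)=\sum_ac_a^2\lambda_a^b$, and (3) follows from the Vandermonde determinant. ∎

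**Lemma B.2.** *For every admissible graphon there is a real $h$ with $\int h\,d\mu=0$, $\|h\|_\infty\le\gamma/2$ and $\Delta(h)\ne0$.*

*Proof.* Consider the measures $\nu=(1+h)\mu$ with real $h$ and $\|h\|_\infty<\gamma/8$. It suffices to find one for which the outer eigenvalues are simple and all $c_a$ are nonzero. Normalizing its mass to $1$ preserves these properties and leaves its density within $\gamma/2$ of $1$.

For bounded real $y$, the operator of $(1+sy)\nu$ is unitarily equivalent to $\sqrt{1+sy}\,K_\nu\sqrt{1+sy}$. Let $\lambda$ be an outer eigenvalue of $K_\nu$ with orthonormal eigenbasis $\varphi_1,\dots,\varphi_p$. By Theorem E.1, the perturbed eigenvalues near $\lambda$ are

$$\lambda(1+s\theta_a)+o(s),\quad\text{where the }\theta_a\text{ are the eigenvalues of }\Big(\int y\varphi_a\varphi_b\,d\nu\Big)_{a,b}.\tag{4}$$

*Step 1: simple eigenvalues.* Choose $\nu$ with the largest number of distinct outer eigenvalues, and suppose that one has multiplicity $p\ge2$. If $\varphi_1\varphi_2\ne0$ on a set of positive measure, take $y=\varphi_1\varphi_2$. Otherwise take $y=\varphi_1^2$. In both cases the matrix in (4) is not scalar. The eigenvalue then splits for small $s\neq 0$, contradicting maximality.

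*Step 2: nonzero overlaps.* Among the measures with simple outer eigenvalues, choose $\nu$ with the largest number of nonzero $c_a$. Suppose that an outer eigenpair $(\lambda,\varphi)$ has $\int\varphi\,d\nu=0$.

For small real $\omega\in L^\infty$, put $\nu_\omega=(1+\omega)\nu$. The eigenpair continues to $(\lambda_\omega,\varphi_\omega)\in\mathbb R\times L^\infty$, smoothly in $\omega$. The nonzero overlaps remain nonzero, so maximality forces

$$\int\varphi_\omega\,d\nu_\omega=0\quad\text{for all small }\omega.$$

Consequently there is a unique $\rho_\omega$, orthogonal to $\varphi_\omega$ in $L^2(\nu_\omega)$, such that

$$\lambda_\omega\rho_\omega-K_{\nu_\omega}\rho_\omega=\mathbf 1.\tag{5}$$

Let $\omega'=\omega+sy$. Integrate (5) against $\varphi_{\omega'}\,d\nu_{\omega'}$ and use the symmetry of $W$ to get

$$0=s\lambda_\omega\int\varphi_{\omega'}\rho_\omega y\,d\nu+(\lambda_\omega-\lambda_{\omega'})\int\varphi_{\omega'}\rho_\omega\,d\nu_\omega.$$

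The last term is $O(s)\cdot o(1)$. Dividing by $s$ and letting $s\to0$ shows that $\int\varphi_\omega\rho_\omega y\,d\nu=0$ for every bounded $y$. Thus $\varphi_\omega\rho_\omega=0$ almost everywhere.

Fix a set $E$ of positive measure on which $|\varphi|$ is bounded away from zero, and take $\omega=s\mathbf 1_E$. For small $s$, the function $\varphi_\omega$ does not vanish on $E$, so $\rho_\omega=0$ there. The measures $\nu_\omega$ and $\nu$ agree off $E$. Hence (5) becomes $(\lambda_\omega-K_\nu)\rho_\omega=\mathbf 1$.

By (4), the derivative of $\lambda_\omega$ at $s=0$ is $\lambda\int_E\varphi^2d\nu\ne0$. So $\lambda_\omega$ sweeps out an interval, and

$$\psi(z)=\int_E(z-K_\nu)^{-1}\mathbf 1\,d\nu$$

vanishes on a punctured real neighbourhood of $\lambda$. The resolvent set of the compact operator $K_\nu$ is connected, so $\psi\equiv0$. But $z\psi(z)\to\nu(E)>0$ as $z\to\infty$, a contradiction. ∎

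### B.2 Proof of Theorem 3.4

Suppose that the theorem fails for some $\tau$. For each $n$, take a counterexample with $C=n$, with parameters $N=N_n$ and $t=t_n\le N^{1/n}$. Its failure probability exceeds $nt^{-1/n}$, so $t>n^n$. By conditioning on all but $t$ of the deleted nodes, we may assume that $M=N+t$.

*Step 1: a nonzero derivative.* By Theorem E.2, after passing to a subsequence and rearranging, the step graphons $W_n$ of the hosts converge in operator norm to a graphon $W$ on $[0,1]$. Choose $\varrho\in(\tau/2,\tau)$ such that $\pm\varrho$ are not eigenvalues of $W$. For some $g>0$, the graphons $W$ and $W_n$ are admissible with the same $l$ for all large $n$. Denote their functions by $\Delta$ and $\Delta_n$. All constants below are independent of $n$.

Take $h$ from Lemma B.2 for $W$. For complex $|s|\le1$ we have $\|sh\|_\infty\le g/2$, so the perturbed resolvents on the circle are bounded on $L^2$ by $2/g$. The resolvent identity shows that $\Delta_n(sh)\to\Delta(sh)$ uniformly in such $s$. The limit is not identically zero. Hence there are $q\ge0$ and $\kappa>0$ with $|D^q\Delta_n[h,\dots,h]|\ge\kappa$ for all large $n$.

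Let $h_n$ be the average of $h$ on the $M$ steps of $W_n$. On step functions, the perturbations by $sh$ and by $sh_n$ give the same operator and the same integrals. Thus $\Delta_n(sh)=\Delta_n(sh_n)$, and we may work on the node set of the host. There,

$$|D^q\Delta_n[h_n,\dots,h_n]|\ge\kappa,\qquad\sum_uh_n(u)=0,\qquad\|h_n\|_\infty\le1.\tag{6}$$

*Step 2: anti-concentration.* Deleting $B$ corresponds to the perturbation $-\mathbf 1_B$, whose $L^1$ norm is $t/M$. We claim that

$$\mathbb P\big(|\Delta_n(-\mathbf 1_B)|<M^{-q-1}\big)=O\big(t^{-1/(4q+2)}\big).\tag{7}$$

For $q=0$ this follows from (2), so let $q\ge1$. Put $\delta_u=M\mathbf 1_{\{u\}}$, so that $\|\delta_u\|_1=1$. Draw independent uniform nodes $u_1,v_1,\dots,u_t,v_t$, and set $y_s=\delta_{u_s}-\delta_{v_s}$. Since $\mathbb E[h_n(u_s)y_s]=h_n$, multilinearity and (6) give

$$\mathbb E\,|D^q\Delta_n[y_1,\dots,y_q]|\ge\kappa.$$

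By (1), this random variable is bounded by a constant. It is therefore at least $\kappa/2$ with probability bounded away from zero. Split the indices into $\lfloor t/q\rfloor$ disjoint groups of size $q$. By Chebyshev's inequality, with probability $1-O(1/t)$ there are $\Omega(t)$ groups on which the derivative has modulus at least $\kappa/2$.

The $2t$ nodes are distinct with probability $1-O(t^2/M)$, and we condition on this. Let independent uniform signs $\xi_s$ choose which of $u_s,v_s$ is deleted. Then $B$ is a uniform $t$-set, and

$$-\mathbf 1_B=-\frac1{2M}\sum_s\big(\delta_{u_s}+\delta_{v_s}+\xi_sy_s\big).$$

Substitute this into the Taylor polynomial in (2) and use $\xi_s^2=1$. We obtain a real multilinear polynomial in $\xi$ of degree at most $q$. For distinct indices, the coefficient of $\xi_{s_1}\cdots\xi_{s_q}$ is $(-2M)^{-q}D^q\Delta_n[y_{s_1},\dots,y_{s_q}]$.

By Theorem E.3, the polynomial has modulus at least $\frac\kappa4(2M)^{-q}$, except with probability $O(t^{-1/(4q+2)})$. The remainder in (2) is $O((t/M)^{q+1})=o(M^{-q})$, because $t\le M^{1/n}$. This proves (7).

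*Step 3: conclusion.* In (3) we have $|c_a|\le1$ and $|\lambda_a-\lambda_b|\le2$. Outside the event in (7), each of these numbers is therefore at least $2^{-l^2}M^{-(q+1)/2}$, which exceeds $N^{-n}$ for large $n$. Passing to the uniform probability measure on $G$ multiplies eigenvalues by $M/N$ and overlaps by $\sqrt{M/N}$. Since $\tau N/M>\varrho$ for large $n$, every eigenvalue of modulus at least $\tau$ comes from an outer one. The failure probability is thus $O(t^{-1/(4q+2)})$, which is less than $nt^{-1/n}$ for large $n$. This is a contradiction. ∎

**Corollary B.3.** *Let $\tau\in(0,1)$ and $k=\lceil4/\tau^2\rceil$. There are constants $C_1,C_2$, depending only on $\tau$, such that the following holds with $T_0=\lceil C_1\log N\rceil$ and $N\ge2$. On the event of Theorem 3.4 at level $\tau/2$, every unit eigenvector $\varphi$ with eigenvalue $|\lambda|\ge\tau$ has coefficients $b_0,\dots,b_{k-1}$ satisfying*

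$$\sum_a|b_a|\le N^{C_2},\qquad\Big\|\sum_ab_aw^{(T_0+a)}-\varphi\Big\|\le\frac1N.$$

*Proof.* Let $C_0$ be the constant of Theorem 3.4 at level $\tau/2$, and put

$$p(x)=\frac{(x/\lambda)^{T_0}}{\langle\varphi,\mathbf 1\rangle}\prod_{\lambda'}\frac{x-\lambda'}{\lambda-\lambda'}.$$

The product runs over the at most $k-1$ other eigenvalues of modulus at least $\tau/2$. The vector $p(K)\mathbf 1-\varphi$ involves only eigenvalues in $(-\tau/2,\tau/2)$. On this interval $|p|\le2^{-T_0}(2N^{C_0})^k\le1/N$, if $C_1$ is large. The absolute values of the coefficients of $p$ sum to at most $\tau^{-T_0}(2N^{C_0})^k\le N^{C_2}$. ∎

## C Identification Analysis

By conditioning on the other deleted nodes, assume that $M=N+t$ with $t=\lceil N^\alpha\rceil$. We take $N$ large, since increasing $C$ covers the remaining cases. Fix an integer $r\ge3$ with

$$\alpha\Big(\frac12+\frac r{r+2}\Big)>1.\tag{8}$$

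### C.1 Preparation

**Definition C.1.** Let $i,j$ be nodes of $H$, let $\sigma=a_i-a_j$, and let $\zeta>0$. The pair $(i,j)$ is *$\zeta$-rich* if both conditions below hold.

1. Each of the values $1$ and $-1$ is taken by $\sigma$ on at least $\zeta M$ nodes.
2. For some $\iota\in\{0,1\}$ there are at least $\zeta M^{2r}$ *good* tuples of $2r$ nodes. A tuple is good if $\sigma=\iota$ on its nodes, and each of the $2^{2r}$ adjacency patterns to it is realized by at least $\zeta M$ nodes with $\sigma=1$.

The Fourier argument in the next proof, including its exponent, follows Kwan and Sauermann [KS20]. Decoupling was introduced to this problem in [CTV06].

**Lemma C.2.** *For a $\zeta$-rich pair, the probability that $i,j$ both survive and have equal walk counts of lengths one and two in $G$ is $O_{\zeta,r}\big(t^{-1/2-r/(r+2)}\big)$.*

*Proof.* Let $A$ be the adjacency matrix of $H$, and let $x$ be the indicator of the surviving nodes. If $i,j$ survive, the differences of their walk counts are

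$$L=\sum_z\sigma_zx_z,\qquad Q=\sum_{z<z'}(\sigma_z+\sigma_{z'})A_{zz'}x_zx_{z'}.$$

We bound $\mathbb P(L=Q=0)$. Draw $u_1,v_1,\dots,u_t,v_t$ without replacement, and set $x_{u_s}=\xi_s$ and $x_{v_s}=1-\xi_s$ for independent fair bits $\xi_s$. All other nodes survive.

The coefficient of $\xi_s$ in $L$ is $\sigma_{u_s}-\sigma_{v_s}$. If $s\ne p$, $\sigma_{u_s}=\sigma_{v_s}=1$ and $\sigma_{u_p}=\sigma_{v_p}=\iota$, then the coefficient of $\xi_s\xi_p$ in $Q$ is

$$b_{sp}=(1+\iota)\big(A_{u_su_p}-A_{u_sv_p}-A_{v_su_p}+A_{v_sv_p}\big).$$

*Step 1: the pairs.* Split the indices into thirds, and cut the second third into groups of $r$ indices. For a small constant $c>0$ and $n=\lfloor ct\rfloor$, the following hold with probability $1-e^{-\Omega(t)}$.

- At least $n$ indices in the first third satisfy $\sigma_{u_s}\ne\sigma_{v_s}$.
- At least $n$ groups form good tuples. Let $\mathcal Y$ be the union of the first $n$ such groups.
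- Let $\mathcal X$ consist of the indices in the last third with $\sigma_{u_s}=\sigma_{v_s}=1$. For each $p\in\mathcal Y$, at least $n$ indices $s\in\mathcal X$ are *private to $p$*. This means that, among the nodes of the group of $p$, the node $u_s$ is adjacent only to $u_p$, and $v_s$ is adjacent to none.

Indeed, only $o(M)$ nodes are drawn. By richness, each index or group therefore has the required property with probability bounded away from zero, given the earlier draws. Chernoff's bound and a union bound give the claim.

Fix such pairs. The bits in $\mathcal X\cup\mathcal Y$ do not affect $L$, and $\mathbb P(L=0)=O(n^{-1/2})$ by Theorem E.3. Condition on all other bits. It remains to show that $\mathbb P(Q=0)=O(n^{-r/(r+2)})$.

*Step 2: decoupling.* Let $\chi(\theta)=\mathbb E e^{\mathrm i\theta Q}$. Take independent copies $\xi_s'$ of the bits in $\mathcal X$, and put $Y_p=\sum_{s\in\mathcal X}b_{sp}(\xi_s-\xi_s')$. Cauchy–Schwarz, followed by averaging over the bits in $\mathcal Y$, gives

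$$|\chi(\theta)|^2\le\mathbb E_{\mathcal Y}\big|\mathbb E_{\mathcal X}e^{\mathrm i\theta Q}\big|^2\le\mathbb E\prod_{p\in\mathcal Y}|\cos(\theta Y_p/2)|.$$

By Hölder's inequality, this is at most the maximum over the $n$ groups $\Gamma$ of $\mathbb E\prod_{p\in\Gamma}|\cos(\theta Y_p/2)|^n$.

Fix $\Gamma$, keep $n$ private indices for each $p\in\Gamma$, and condition on the other bits. The $r$ variables $Y_p$ become independent. Each is a constant plus $(1+\iota)S$, where $S$ is a sum of $n$ independent differences of fair bits. With $\vartheta=(1+\iota)|\theta|/2$, we obtain

$$|\chi(\theta)|^2\le\Big(\sup_{\psi\in\mathbb R}\mathbb E|\cos(\vartheta S+\psi)|^n\Big)^r.$$

*Step 3: integration.* Let $0<\vartheta\le1$. We have $|\cos x|^n\le e^{-nd^2/2}$, where $d$ is the distance from $x$ to $\pi\mathbb Z$. Hence the sum of $|\cos(\vartheta k+\psi)|^n$ over the integers $k$ in one period is $O(1+1/(\vartheta\sqrt n))$. An interval of $\lceil\sqrt n\rceil$ integers meets $O(1+\vartheta\sqrt n)$ periods. Summing over such intervals, and using the binomial estimate $\mathbb P(S=k)=O(n^{-1/2}e^{-\Omega(k^2/n)})$, gives

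$$\mathbb E|\cos(\vartheta S+\psi)|^n=O\Big(\vartheta+\frac1{n\vartheta}\Big).$$

For $0<\theta_0\le1$, the function $x\mapsto\theta_0^{-1}\int_{-\theta_0}^{\theta_0}(1-|\theta|/\theta_0)e^{\mathrm i\theta x}d\theta$ is nonnegative and equals $1$ at $0$. Since $|\chi|\le1$ and $r\ge3$,

$$\mathbb P(Q=0)\le\frac1{\theta_0}\int_{-\theta_0}^{\theta_0}|\chi(\theta)|\,d\theta=O\Big(\theta_0^{r/2}+\frac1{n\theta_0}\Big).$$

Taking $\theta_0=n^{-2/(r+2)}$ finishes the proof. ∎

### C.2 Proof of Theorem 3.1

*Parameters.* Put $\beta=\varepsilon^2/128$ and $\eta=(\varepsilon/8)(\beta/2)^{2r}$. Then $\eta\le\beta/2$ and $2\eta\,4^r\le1/10$. Apply Theorem E.4 to $H$ with parameter $\eta$, obtaining at most $m_0$ parts $V_a$.

Call a pair of distinct parts *mixed* if it is $\eta$-regular with density in $[\beta,1-\beta]$. Call a part *quiet* if it belongs to no mixed pair, and let $U$ be the set of nodes of $G$ in quiet parts. Set

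$$\delta=\frac\beta{10\sqrt{m_0}},\qquad\tau=\delta\sqrt{\frac\varepsilon{4m_0}}.$$

On the nodes of $G$, let $R$ average over the sets $V_a\setminus B$, and let $\Pi$ project onto the eigenvectors of $K$ with $|\lambda|\ge\tau$. Theorem 3.4, applied with a small power of $N$ in place of $t$, shows that the conclusion of Corollary B.3 holds with probability $1-N^{-\Omega(1)}$. We work on this event.

*Exceptional nodes.* Let $Z=Z_1\cup Z_2\cup Z_3$, defined as follows.

The set $Z_1$ consists of the nodes with $\|R(I-\Pi)a_i\|>\delta$. Since $R$ has rank at most $m_0$,

$$\frac1N\sum_i\|R(I-\Pi)a_i\|^2=\|R(I-\Pi)K\|_{\rm HS}^2\le m_0\tau^2.$$

Thus $|Z_1|\le\varepsilon N/4$.

The set $Z_2$ consists of the nodes with $\|\mathbf 1_U(I-R)a_i\|_1>\varepsilon/4$. Let $\bar a_i(z)$ be the density between the parts of $i$ and $z$. On a regular pair containing a quiet part, the adjacency entries deviate from their density by at most $2\beta$ on average. So the mean over $i$ of $\|\mathbf 1_U(a_i-\bar a_i)\|_1$ is at most $2\beta+\eta+o(1)\le4\beta$. We have $(I-R)\bar a_i=0$, and $R$ contracts $L^1$ on each part. Hence the mean of $\|\mathbf 1_U(I-R)a_i\|_1$ is at most $8\beta$, and $|Z_2|\le\varepsilon N/4$.

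The set $Z_3$ consists of the nodes in surviving $\zeta$-rich pairs with equal walk counts of lengths one and two. Here $\zeta=\zeta(\varepsilon,r,m_0)>0$ is determined below. By Lemma C.2 and (8), $\mathbb E|Z_3|\le N^{1-\Omega(1)}$. So $|Z_3|\le\varepsilon N/4$ with probability $1-N^{-\Omega(1)}$.

*Proof of (1).* Suppose that $i,j\notin Z$ have $\mathrm{dist}(i,j)>\varepsilon$ and $|w_i^{(s)}-w_j^{(s)}|<N^{-C}$ for all $s\le T$. We take $C>C_2+2$ large enough that $T\ge T_0+k$. The walk counts of lengths one and two are integers, so they agree. We show that $(i,j)$ is $\zeta$-rich, which contradicts $i\notin Z_3$.

Let $\sigma=a_i-a_j$. For a unit eigenvector $\varphi$ with $|\lambda|\ge\tau$, Corollary B.3 and the bound $\|\cdot\|_\infty\le\sqrt N\|\cdot\|$ give

$$|\langle\sigma,\varphi\rangle|=|\lambda|\,|\varphi_i-\varphi_j|\le N^{C_2-C}+2N^{-1/2}.$$

So $\|\Pi\sigma\|\le\delta$. Since $i,j\notin Z_1$, it follows that $\|R\sigma\|\le3\delta$. Each part has relative size at least $1/(2m_0)$, and only $o(N)$ nodes were deleted. Therefore

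$$\text{the average of }\sigma\text{ on each part of }H\text{ has modulus at most }\beta.\tag{9}$$

Since $i,j\notin Z_2$, we have $\|\mathbf 1_U\sigma\|_1\le\varepsilon/2+3\delta$, whereas $\|\sigma\|_1>\varepsilon$. Hence $|\sigma|$ has average at least $\varepsilon/3$ on some part $V_a$ that is not quiet. By (9), each of the values $\pm1$ occupies at least an $\varepsilon/8$ fraction of $V_a$.

Choose $V_b$ so that $(V_a,V_b)$ is mixed. By (9), the value $-1$ occupies at most a $(1+\beta)/2$ fraction of $V_b$. So some $\iota\in\{0,1\}$ occupies at least a fifth of $V_b$.

Let $X=V_a\cap\{\sigma=1\}$. Choose $2r$ nodes of $V_b\cap\{\sigma=\iota\}$ one at a time. The nodes already chosen divide $X$ into cells by adjacency. We require each new node to be adjacent to a fraction in $[\beta/2,1-\beta/2]$ of every cell. All cells then have size at least $\eta|V_a|$. By regularity, each cell rules out at most $2\eta|V_b|$ candidates, so at least $|V_b|/10$ choices remain at every step.

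We obtain at least $(|V_b|/10)^{2r}$ tuples for which every pattern is realized by at least $\eta|V_a|$ nodes of $X$. Thus $(i,j)$ is $\zeta$-rich with $\zeta=\min\{\eta/(2m_0),(20m_0)^{-2r}\}$.

*Proof of (2).* Let $P$ average over the colour classes after $T$ rounds. By induction, the colour after $s$ rounds determines $w^{(s)}$. Choose a uniform node $i$ and a uniform node $j$ in its class. Both are uniformly distributed, so (1) gives

$$2\|(I-P)K\|_{\rm HS}^2=\mathbb E\,\mathrm{dist}(i,j)\le3\varepsilon.$$

By symmetry of $K$,

$$\|K-PKP\|_{\rm HS}^2=\|(I-P)K\|_{\rm HS}^2+\|PK(I-P)\|_{\rm HS}^2\le3\varepsilon.$$

Identify the nodes of $G'$ with those of $G$ by any colour-preserving bijection. Round $T+1$ records the number of edges between any two classes. Hence $PK'P=PKP$ and, both graphs being simple, $\|K'\|_{\rm HS}=\|K\|_{\rm HS}$. By Pythagoras, $\|K'-PKP\|_{\rm HS}^2\le3\varepsilon$ as well. Thus $\|K-K'\|_{\rm HS}^2\le12\varepsilon$, and this quantity is the fraction of differing entries. ∎

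### C.3 Proofs of the Corollaries

*Proof of Corollary 3.2.* For fixed $N$, only finitely many colours can occur in each round. Use their one-hot encodings as features and messages. Maps on finite sets extend to Lipschitz maps, so there is an MPNN with $T+1$ layers whose pooled vector is the colour histogram [XHLJ19, MRF+19]. Let the readout return the value of $F$ on some graph with this histogram, and apply Theorem 3.1(2). ∎

*Proof of Corollary 3.3.* By Hoeffding's inequality and a union bound over pairs of sampled nodes, all distances in $G$ are at least $\varepsilon_0/2$ with probability $1-o(1)$. Apply Theorem 3.1 with $\varepsilon=\varepsilon_0/5$. After $T$ rounds, each colour class contains at most one node outside $Z$. So at most $2\varepsilon N$ nodes lack a unique colour. Any two neighbourhoods differ in more than $2\varepsilon N$ nodes, and hence in a uniquely coloured node. The next round separates all nodes. ∎

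## D Generalization Analysis

*Proof of Theorem 3.6.* We turn the walk features into a weak regularity partition in the sense of [FK99]. Let $\tau=\varepsilon^2/12$. By Theorem 3.4, if $C$ is large then the conclusion of Corollary B.3 holds with probability at least $1-\varepsilon/3$, for every $C$-subsample on $N\ge C$ nodes.

*The network.* Let $X$ be the $N\times k$ matrix with columns $w^{(T_0)},\dots,w^{(T_0+k-1)}$. Define

$$\Sigma=\frac1NX^\top X,\qquad\Lambda=(\Sigma+N^{-2C_2}I)^{-1/2},\qquad Y=KX\Lambda.$$

The columns of $X\Lambda$ have norm at most $1$, so the rows $Y_i$ lie in $[-1,1]^k$.

Let $(\psi_c)$ be the tensor product Bernstein basis of degree $n$ on this cube, indexed by its grid points $c$. These polynomials are nonnegative on the cube, sum to $1$, and satisfy $\sum_c\psi_c(y)|y-c|^2\le k/n$. Put

$$p_c=\frac1N\sum_i\psi_c(Y_i),\qquad e_{cc'}=\frac1{N^2}\sum_{i,j}A_{ij}\psi_c(Y_i)\psi_{c'}(Y_j).$$

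The output $\Theta_N(G)=(p,e)$ encodes the step graphon with step measures $p_c$ and values $e_{cc'}/(p_cp_{c'})$. Steps of measure zero are omitted.

This map is an MPNN. The first $T_0+k$ layers are linear and compute $X$ and $KX$. One further layer, followed by pooling, gives $\Sigma$ and the node and edge averages of all monomials in the rows of $KX$ of degree at most $n$ in each variable. The features lie in $[0,1]$, so this layer can be taken Lipschitz. The readout computes $\Lambda$ and then $(p,e)$, which is a polynomial in $\Lambda$ and these averages. The width depends only on $k$ and $n$.

*Proof of (1).* Give the pair $(i,c)$ probability $\psi_c(Y_i)/N$. On this space, the kernel $A_{ij}$ represents the same graphon as $G$. Let $P$ be conditional expectation given $c$. Then $PKP$ is the operator of the output graphon.

Let $\varphi$ be a unit eigenvector with $|\lambda|\ge\tau$, take $b$ from Corollary B.3, and set $b'=\Lambda^{-1}b$. Then

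$$|b'|^2=\|Xb\|^2+N^{-2C_2}|b|^2\le5,\qquad\|Yb'-K\varphi\|\le1/N.$$

The function $Yb'$ is within $\sqrt{5k/n}$ in $L^2$ of $c\cdot b'$, which depends only on $c$. There are at most $k$ such eigenvectors, so

$$\|(I-P)K\|_{\rm op}\le\tau+\sqrt k\,\big(\sqrt{5k/n}+1/N\big)\le2\tau$$

for $n$ and $N$ large in terms of $\tau$. The cut norm is at most the operator norm. Therefore

$$\delta_\square(\Theta_N(G),G)\le\|K-PKP\|_{\rm op}\le4\tau=\varepsilon^2/3.\tag{10}$$

*Proof of (2).* The outputs lie in the compact set $\mathcal S$ of pairs $(p,e)$ where $p$ is a probability vector, $e$ is symmetric, and $0\le e_{cc'}\le p_cp_{c'}$. This set does not depend on $N$. The encoded graphon is a $\delta_\square$-continuous function on $\mathcal S$, since steps of small measure contribute little.

The functions $F$ in the theorem thus induce a bounded equicontinuous family on $\mathcal S$. By the Arzelà–Ascoli theorem and the density of ReLU networks in $C(\mathcal S)$, there is a finite set $\mathcal H$ of $[0,1]$-valued perceptrons approximating every member within $\varepsilon/3$. Since (10) fails with probability at most $\varepsilon/3$,

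$$\min_{h\in\mathcal H}R_{\exp}(h\circ\Theta)\le\inf_FR_{\exp}(F)+\varepsilon.$$

Hoeffding's maximal inequality gives $\mathbb E\max_h(R_{\exp}-R_{\rm emp})(h\circ\Theta)\le\sqrt{\log|\mathcal H|/(2m)}$. Finally, $\mathbb E\min_hR_{\rm emp}(h\circ\Theta)\le\min_hR_{\exp}(h\circ\Theta)$. Combining these three bounds and enlarging $C$ completes the proof. ∎

## E Background in Perturbation Theory, Graph Limits and Anti-Concentration

**Theorem E.1 (First-order perturbation, [Kat95]).** *Let $S(s)$ be a real-analytic family of bounded self-adjoint operators, and let $\lambda$ be an isolated eigenvalue of $S(0)$ of finite multiplicity. The eigenvalues of $S(s)$ near $\lambda$ are $\lambda+s\theta_a+o(s)$, where the $\theta_a$ are the eigenvalues of the compression of $S'(0)$ to the eigenspace.*

**Theorem E.2 (Lovász–Szegedy compactness, [Lov12, Chapters 8 and 9]).** *Every sequence of graphons on $[0,1]$ has a subsequence which, after measure-preserving rearrangements, converges to a graphon in cut norm. A symmetric kernel with $|U|\le1$ satisfies $\|U\|_{\rm op}^4\le4\|U\|_\square$, so the convergence also holds in operator norm on $L^2$.*

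**Theorem E.3 ([MNV16, Theorem 1.6] and [Erd45]).** *Let $p$ be a real multilinear polynomial of degree $q$ in independent uniform signs. Suppose that it has $n\ge2$ monomials of degree $q$ on pairwise disjoint sets of variables, each with a coefficient of modulus at least $1$. Then every interval $I$ of length $1$ satisfies*

$$\mathbb P(p\in I)=O\big(q^{4/3}n^{-1/(4q+1)}\sqrt{\log n}\big).$$

*For $q=1$ the probability is $O(n^{-1/2})$. The implied constants are absolute.*

Disjoint node sets $V,V'$ form an *$\eta$-regular pair* if, for all $X\subset V$ and $X'\subset V'$ with $|X|\ge\eta|V|$ and $|X'|\ge\eta|V'|$, the edge densities of $(X,X')$ and $(V,V')$ differ by at most $\eta$.

**Theorem E.4 (Regularity lemma, [Sze78]).** *For every $\eta>0$ there is an $m_0$ with the following property. Every simple graph with at least $m_0$ nodes has a partition into at most $m_0$ parts, with sizes differing by at most one, in which all but an $\eta$ fraction of the ordered pairs of parts are distinct and $\eta$-regular.*
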